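# The Dynamics of Learning with More Data: No Double Descent under Early Stopping and Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-layer linear network trained to convergence can get worse as its training set grows, with an error peak when the sample size meets the data dimension. In this article, we prove that tuning the stopping time and the weight decay removes this effect entirely when dimension and sample size are proportional. The optimal test loss is monotone in the sample size for every covariance and every target, without a Gaussian assumption. So is the optimal misclassification rate on two-class Gaussian mixtures with arbitrary common covariance. Both results allow random initialization and any limit on the training time. For the test loss, we give an explicit, label-free rule that moves any choice of the two hyperparameters to a larger sample size and improves all targets at once. With zero initialization and no weight decay, the optimally stopped loss is monotone from before the interpolation threshold onward, and more data never increase the excess loss by a factor above 3/2.

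## 1. Introduction

Liao & Couillet (2018) computed the learning curve of a linear classifier trained by gradient descent on the mixture $\mathcal N(\pm\boldsymbol\mu,\mathbf I_p)$, with $n$ samples and $p/n\to c$. The fully trained classifier is no better than a coin toss at $c=1$, whereas the error at a finite training time has no singularity there. They concluded, as did Advani & Saxe (2017) for regression, that early stopping protects against this failure, now called sample-wise double descent. The absence of a singularity does not, however, settle the practical question: *once training is properly regularized, can more data still hurt?*

For ridge regression the answer is known. Nakkiran et al. (2021) proved that the optimally tuned risk is monotone for isotropic Gaussian inputs and conjectured it for general covariance. Patil & Du (2023) proved this in the proportional limit; see also Simon et al. (2024). Their argument uses a special property of ridge regression: a change in sample size can be offset exactly by a change in penalty, so that the mean predictor stays fixed while its variance drops.

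Gradient descent stopped at a finite time has no such property. Nor can it be replaced by ridge regression, which may be polynomially worse (Wu et al., 2025). Exact learning curves are available (Ali et al., 2019; Bodin & Macris, 2022; Cheng, 2026), and the best unrestricted spectral filter has been studied (Lecoiu et al., 2026; Lu et al., 2026). For the dependence of optimally stopped training on $n$, there are experiments (Nakkiran et al., 2020) and upper and lower bounds (Shen et al., 2022). We know of no earlier monotonicity theorem for finite-time training that covers arbitrary targets or the misclassification rate.

We prove such theorems when both the stopping time and the weight decay are tuned. The proof starts from an evolution equation in the sample size. More data reduce the variance, but they also distort the training trajectory, and this distortion can hurt. We show that a shorter run and a larger weight decay compensate for the distortion, up to a remainder that never exceeds the variance gain. The key fact is that correlations along the trajectory, divided by time, are completely monotone. For early stopping alone, our results are partial and are stated separately.

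*Notations*: Vectors and matrices are in boldface, and $Q$ is the standard Gaussian tail function. We write $e_\xi(t)=e^{-\xi t}$ and $(f*g)(t)=\int_0^tf(t-s)g(s)ds$. Random quantities converge in probability.

Section 2 sets up the problem and Section 3 collects the tools. The main results are in Section 4. Section 5 discusses training without weight decay, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2. Problem Statement

Let $(\mathbf x_i,y_i)$, $i\le n$, be independent copies of $(\mathbf x,y)\in\mathbb R^p\times\mathbb R$, whose law may depend on $p$ but not on $n$. We normalize $\mathbb Ey^2=1$ and put $\boldsymbol\Omega=\mathbb E\,\mathbf x\mathbf x^{\sf T}$ and $\boldsymbol\mu=\mathbb E\,y\mathbf x$. With $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]$, the network follows the gradient flow of

$$L(\mathbf w)=\frac1{2n}\|\mathbf y-\mathbf X^{\sf T}\mathbf w\|^2+\frac\lambda2\|\mathbf w\|^2,$$

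where $\lambda\ge0$ is the weight decay. Writing $\mathbf M=\frac1n\mathbf X\mathbf X^{\sf T}$ and $\mathbf b=\frac1n\mathbf X\mathbf y$, we have

$$\mathbf w(t)=e^{-\lambda t}e^{-t\mathbf M}\mathbf w_0+\mathbf v(t),\qquad \mathbf v(t)=\int_0^te^{-\lambda s}e^{-s\mathbf M}\mathbf b\,ds.\tag{1}$$

The test loss is

$$R_n(t,\lambda)=1-2\boldsymbol\mu^{\sf T}\mathbf w(t)+\mathbf w(t)^{\sf T}\boldsymbol\Omega\mathbf w(t).$$

Our main example is the *Gaussian mixture*: $y=\pm1$ and $\mathbf x\mid y\sim\mathcal N(y\boldsymbol\mu,\mathbf C)$, with $\|\boldsymbol\mu\|$ and $\|\mathbf C\|$ bounded. Here $\boldsymbol\Omega=\mathbf C+\boldsymbol\mu\boldsymbol\mu^{\sf T}$, the law of $(\mathbf M,\mathbf b)$ does not depend on the class sizes, and the misclassification rate is

$$\mathrm{Err}_n(t,\lambda)=Q\left(\frac{\boldsymbol\mu^{\sf T}\mathbf w(t)}{\sqrt{\mathbf w(t)^{\sf T}\mathbf C\mathbf w(t)}}\right).$$

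Liao & Couillet (2018) treat $\mathbf C=\mathbf I_p$ and $\lambda=0$. We ask whether the infima of $R_n$ and $\mathrm{Err}_n$ over $t\le T$ and $\lambda\ge0$ decrease with $n$.

## 3. Preliminaries

### 3.1. The Marčenko–Pastur equation

Let $H\ne\delta_0$ be a compactly supported probability measure on $[0,\infty)$. For $c,z>0$, let $\kappa=\kappa(z)$ be the positive solution of

$$z=\kappa-c\int\frac{\kappa\tau}{\tau+\kappa}H(d\tau).\tag{2}$$

Then $1/\kappa(z)=\int(x+z)^{-1}\nu(dx)$, where $\nu$ is the companion Marčenko–Pastur law. A nonzero function is a Stieltjes function exactly when its reciprocal is a complete Bernstein function (Schilling et al., 2012, Theorem 7.3). Hence there are positive measures $m$ and $\rho_\tau$, $\tau\ge0$, on $[0,\infty)$ with

$$\kappa(z)=z+\int\frac{z\,m(d\xi)}{z+\xi},\qquad \frac1{\tau+\kappa(z)}=\int\frac{\rho_\tau(dx)}{x+z}.\tag{3}$$

By (2), $\kappa(z)-z$ is analytic at infinity, so these measures have compact support. Expanding there shows that $m$ has mass $c\int\tau\,dH$, and that $\rho_\tau$ is a probability measure of variance $\int\xi\,dm=c\int\tau^2dH>0$. Up to normalization, $m$ is the measure of Ledoit & Péché (2011).

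To account for weight decay, set $m_0=m$ and, for $\lambda>0$, define $m_\lambda$ by

$$\int\varphi\,dm_\lambda=\int\frac{\lambda\varphi(0)+\xi\varphi(\xi+\lambda)}{\xi+\lambda}m(d\xi).\tag{4}$$

Then $\kappa(z+\lambda)-z-\lambda=\int\frac z{z+\xi}m_\lambda(d\xi)$.

### 3.2. The Laplace–Carson transform

We write $\hat f(z)=z\int_0^\infty e^{-zt}f(t)dt$, and likewise in two variables. The transforms of $t^k/k!$, $e_\xi*f$ and $tf'(t)$ are, respectively,

$$z^{-k},\qquad \frac{\hat f(z)}{z+\xi},\qquad -z\,\partial_z\hat f(z).\tag{5}$$

The transform of $\mathbf v(t)$ is the ridge estimator with penalty $z+\lambda$.

### 3.3. Completely monotone functions

A function on $(0,\infty)$ is *completely monotone* (CM) if it is a positive mixture of the $e_\xi$, $\xi\ge0$. Such functions are nonincreasing and log-convex. The class contains $1/t$ and is closed under products and mixtures. If $(U_0,\dots,U_k)$ is uniform on the simplex, then

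$$(e_{\xi_0}*\dots*e_{\xi_k})(t)=\frac{t^k}{k!}\,\mathbb E\,e^{-t\sum_iU_i\xi_i},\tag{6}$$

which is $t^k$ times a CM function.

**Throughout, $u$ stands for $1-s$.** Suppose $F(s)/s$ is CM. If $F(1)=1$ and $d=F'(1)$, then $d\le1$, and convexity of $F(s)/s$ gives

$$F(s)\ge s\big(1+(1-d)u\big)=1-u^2-d\,su,\qquad 0\le s\le1.\tag{7}$$

Whatever the value of $F(1)$, log-convexity gives

$$F(s)F(s')\ge\frac{4ss'}{(s+s')^2}\,F\Big(\frac{s+s'}2\Big)^2.\tag{8}$$

## 4. Evolution of Generalization Performance with the Sample Size

Let $(\tau_j,\mathbf u_j)$ be the eigenpairs of $\boldsymbol\Omega$. The target enters through the probability measure

$$B_p=\sum_{\tau_j>0}\frac{(\mathbf u_j^{\sf T}\boldsymbol\mu)^2}{\tau_j}\delta_{\tau_j}+\big(1-\boldsymbol\mu^{\sf T}\boldsymbol\Omega^{+}\boldsymbol\mu\big)\delta_0,$$

whose atom at zero is the loss of the best linear predictor.

**Assumption 1** (Proportional Limit). As $n\to\infty$, $p/n\to c\in(0,\infty)$, the spectral distribution of $\boldsymbol\Omega$ converges weakly to $H\neq\delta_0$, and $B_p$ converges weakly to $B$.

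**Assumption 2** (Data). For every $k$, $\mathbb E|y|^k$ and $\sup_{\|\mathbf a\|=1}\mathbb E|\mathbf a^{\sf T}\mathbf x|^k$ are bounded in $p$. Moreover, $\sup_{\|\mathbf A\|\le1}\mathrm{Var}(\mathbf x^{\sf T}\mathbf A\mathbf x)=o(p^2)$.

**Assumption 3** (Initialization). The vector $\sqrt p\,\mathbf w_0$ is independent of the data. Its entries are i.i.d. and centered, with variance $\sigma^2\ge0$ and bounded fourth moment.

Assumption 2 holds for the Gaussian mixture. It places no structural condition on the relation between $\mathbf x$ and $y$, so nonlinear targets and label noise are allowed.

### 4.1. Learning curves

Let $\rho=\int\rho_\tau B(d\tau)$. For functions of $x$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\rho)$. Define

$$h_t(x)=e_{x+\lambda}(t)+\int(e_{x+\lambda}*e_\xi)(t)\,(m_\lambda+\lambda\delta_0)(d\xi),\tag{9}$$

$$K(t,t')=\langle h_t,h_{t'}\rangle,\qquad I=\frac{\sigma^2}c\,e^{-2\lambda t}\int e^{-2\xi t}m(d\xi).$$

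**Theorem 1** (Learning Curves). *Let Assumptions 1–3 hold, and put*

$$R=K(t,t)+I,\qquad E=1-\langle1,h_t\rangle,\qquad V=R-(1-E)^2.$$

*For every finite $T$, $R_n\to R$ uniformly over $0\le t\le T$ and $\lambda\ge0$. For the Gaussian mixture, $\mathrm{Err}_n\to\mathrm{Err}=Q(E/\sqrt V)$ uniformly over $0<t\le T$ and $\lambda\ge0$.*

This theorem is preparatory. For Gaussian regression, it restates in real time the contour formulas of Bodin & Macris (2022). Its proof follows the leave-one-out argument behind generalized cross-validation (Jacot et al., 2020; Patil et al., 2024). We use the form (9) because, by (6), it shows that **$h_t(x)/t$ is completely monotone in $t$**.

We add a subscript $c$ when needed. The operator $\mathcal D=-c\,\partial_c$ is the derivative with respect to $\log n$ at fixed data distribution.

**Proposition 1** (Evolution Equation). *The functions $K$, $E$ and $I$ are analytic in $c$, $\lambda$ and time. For fixed $\theta\in\mathbb R$, let $g=h_t-\theta$. Then*

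$$\mathcal D\|g\|^2=\int\left[2\int_0^te^{-\xi(t-s)}s\,\langle g,\partial_sh_s\rangle\,ds-\xi\Big\|\int_0^te^{-\xi(t-s)}h_s\,ds\Big\|^2\right]m_\lambda(d\xi),\tag{10}$$

$$\partial_\lambda\|g\|^2=-2\int_0^t\langle g,h_t-h_s\rangle\,ds.\tag{11}$$

The negative term in (10) is the variance gain. The other term is the distortion of the trajectory and can have either sign. The value $\theta=0$ gives the test loss. Other values describe rescaled outputs and are needed for classification.

### 4.2. Test loss

For $q\ge0$, let

$$A_1=\int_0^1s\,e^{-qu}ds,\qquad A_2=\int_0^1su\,e^{-qu}ds,\qquad J=2A_2-\tfrac13e^{-q},$$

$$\alpha_q=A_1-\tfrac12e^{-q}-\frac{A_1-A_2}{A_1+A_2}J,\qquad \beta_q=e^{-q}.\tag{12}$$

Our *transfer rule* is the differential equation

$$\frac{dt}{d\log n}=-\alpha,\quad\frac{d\lambda}{d\log n}=\beta,\qquad\text{where }\ \alpha=t^2\!\int\alpha_{\xi t}\,m_\lambda(d\xi),\quad\beta=\int\beta_{\xi t}\,m_\lambda(d\xi).\tag{13}$$

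It involves the spectrum $H$, but neither the target $B$ nor the initialization scale $\sigma$.

**Theorem 2** (Monotone Test Loss). *Let $0<c'<c$, $t>0$ and $\lambda\ge0$. Started from $(t,\lambda)$ at ratio $c$, equation (13) has a solution up to ratio $c'$. Its endpoint satisfies $0<t'\le t$, $\lambda'\ge\lambda$ and*

$$R_{c'}(t',\lambda')<R_c(t,\lambda)\qquad\text{for every }B\text{ and every }\sigma.$$

*In particular, for every $T\in(0,\infty]$, the optimal loss $\inf_{t\le T,\lambda\ge0}R_c(t,\lambda)$ is nonincreasing in $n/p=1/c$.*

### 4.3. Misclassification rate

The misclassification rate is not a function of the test loss, and it generally has different optimal hyperparameters. It therefore requires an additional argument.

**Theorem 3** (Monotone Misclassification Rate). *For the Gaussian mixture under Assumptions 1 and 3, and every $T\in(0,\infty]$,*

$$\inf_{0<t\le T,\ \lambda\ge0}\mathrm{Err}_c(t,\lambda)$$

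*is nonincreasing in $n/p$.*

For finite $T$, Theorem 1 carries both statements over to finite samples. If $n'\ge n$ are both proportional to $p$, the best performance with $n'$ samples is at least as good as the best with $n$ samples, up to a term that vanishes in probability.

## 5. Discussions

**Remark 1** (Reading the Transfer Rule). As data are added, (13) increases the weight decay and shortens the run. A small sample regularizes implicitly, and the rule replaces the regularization that is lost. For small $t$, $\beta\approx\frac1n\operatorname{tr}\boldsymbol\Omega$. As $t\to\infty$ with $\lambda>0$, $\beta\to\kappa(\lambda)-\lambda$, which keeps $\kappa(\lambda)$ constant. This limit is the ridge path of Patil & Du (2023).

### 5.1. Early stopping alone

Take $\lambda=\sigma=0$, fix $T<\infty$, and put $R^{\rm es}_c=\min_{t\le T}R_c(t,0)$.

**Theorem 4** (Early Stopping without Weight Decay).

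1. *Suppose $t>0$ attains $R_c^{\rm es}$ and*

$$c\int\left[1-\Big(\frac{\kappa(2/t)}{\tau+\kappa(2/t)}\Big)^2\right]H(d\tau)\le1.\tag{14}$$

*Then $\mathcal DR_c(t,0)\le0$. Consequently, $R_c^{\rm es}$ is nonincreasing in $n/p$ on the range*

$$\frac np\ge\int\Big[1-(1+\tau T/2)^{-2}\Big]H(d\tau).\tag{15}$$

2. *For all $c'<c$,*

$$R^{\rm es}_{c'}-B(\{0\})\le\tfrac32\big(R^{\rm es}_c-B(\{0\})\big).$$

The right-hand side of (15) is strictly less than one. Thus the optimally stopped loss is monotone across the interpolation threshold $n=p$, for every covariance and target. Letting $T\to\infty$ preserves item 2 and monotonicity on $n\ge p$.

### 5.2. The role of weight decay

No target-free rule as in Theorem 2 exists for the stopping time alone.

**Proposition 2.** *Let $\sigma=0$. There are $H$, $c'<c$, $t$ and two targets such that no $t'$ satisfies $R_{c'}(t',0)\le R_c(t,0)$ for both targets.*

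This does not exclude monotonicity of $R^{\rm es}_c$, whose stopping time depends on the target. We have not settled that question when the optimal time violates (14), which requires $p>n$. Nor have we proved Theorem 3 without weight decay.

## 6. Conclusion

Differentiating the learning curve in the sample size reduces sample-wise double descent to one-dimensional inequalities for completely monotone functions. They show that, in the proportional limit, a linear network with tuned stopping time and weight decay never loses from more data, whatever the covariance, target, initialization scale or training budget. Natural next steps are the late-stopping regime left out by Theorem 4, monotonicity in the width of a random hidden layer, and the logistic loss.

---

# Supplementary Material

## A. Proofs

### A.1. Proof of Theorem 1

Let $\mathbf G=\frac1n\mathbf X^{\sf T}\mathbf X$. We use Theorem 1.1 of Bai & Zhou (2008). It applies to independent columns whose second-moment matrix has bounded norm and limiting spectrum $H$, under the variance condition of Assumption 2. It gives $\frac1n\operatorname{tr}(\mathbf G+z)^{-1}\to1/\kappa(z)$ for $z>0$.

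*Ridge estimators.* Let $\mathbf a_z=(\mathbf M+z)^{-1}\mathbf b$. Let $\mathbf Q_1$ and $\mathbf a_z^-$ be the resolvent and the estimator with the first sample omitted from $\mathbf M$ and $\mathbf b$. Put $\delta=\frac1n\mathbf x_1^{\sf T}\mathbf Q_1\mathbf x_1$, $\varepsilon_z=y_1-\mathbf x_1^{\sf T}\mathbf a_z^-$ and

$$\mathbf r_z=\mathbf y-\mathbf X^{\sf T}\mathbf a_z=z(\mathbf G+z)^{-1}\mathbf y.$$

The Sherman–Morrison formula gives

$$\mathbf a_z-\mathbf a_z^-=\frac{\mathbf Q_1\mathbf x_1\varepsilon_z}{n(1+\delta)},\qquad[\mathbf r_z]_1=\frac{\varepsilon_z}{1+\delta},\qquad z[(\mathbf G+z)^{-1}]_{11}=\frac1{1+\delta}.\tag{16}$$

By Assumption 2 and the rank-one perturbation bound, $\delta-\frac1n\operatorname{tr}\boldsymbol\Omega(\mathbf M+z)^{-1}\to0$ in $L^1$. Averaging the last identity over the samples, we obtain

$$\delta\to\frac{\kappa(z)}z-1,\qquad\frac1n\operatorname{tr}\boldsymbol\Omega(\mathbf M+z)^{-1}\to\int\frac{m(d\xi)}{\xi+z}.\tag{17}$$

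Since $\|\mathbf a_z\|^2\le\|\mathbf y\|^2/(nz)$, and likewise for $\mathbf a_z^-$, these norms and $\varepsilon_z$ have bounded moments. By (16), $\|\mathbf a_z-\mathbf a_z^-\|=O(n^{-1/2})$ in every $L^k$. The inner product of this difference with a vector independent of the first sample, whose norm has bounded moments, is $O(1/n)$. The Efron–Stein inequality then gives variance $O(1/n)$ for $\boldsymbol\mu^{\sf T}\mathbf a_z$ and for

$$\mathcal K_n(z,z')=1-\boldsymbol\mu^{\sf T}\mathbf a_z-\boldsymbol\mu^{\sf T}\mathbf a_{z'}+\mathbf a_z^{\sf T}\boldsymbol\Omega\mathbf a_{z'}.$$

Take expectations in $z\mathbf a_z=\frac1n\mathbf X\mathbf r_z$ and use (16) and (17). This yields $\|(\boldsymbol\Omega+\kappa(z))\mathbb E\mathbf a_z-\boldsymbol\mu\|\to0$, so $\boldsymbol\mu^{\sf T}\mathbf a_z\to\int\frac{\tau\,dB}{\tau+\kappa(z)}$. In the same way,

$$\mathbb E\tfrac1n\mathbf y^{\sf T}(\mathbf G+z)^{-1}\mathbf y=\frac{1-\mathbb E\boldsymbol\mu^{\sf T}\mathbf a_z}{\kappa(z)}+o(1)\to\int\frac{\rho(dx)}{x+z},$$

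$$\mathbb E\tfrac1n\mathbf y^{\sf T}(\mathbf G+z)^{-1}(\mathbf G+z')^{-1}\mathbf y=\frac{\mathbb E\,\mathcal K_n(z,z')}{\kappa(z)\kappa(z')}+o(1).$$

The first line says that the expected spectral measure of $\mathbf G$ at $\mathbf y/\sqrt n$ tends to $\rho$. Therefore

$$\mathcal K_n(z,z')\to\int\frac{\kappa(z)\kappa(z')}{(x+z)(x+z')}\rho(dx).\tag{18}$$

*Return to time.* Define $K_n(t,t')$ as $\mathcal K_n$, with $\mathbf v(t),\mathbf v(t')$ in place of $\mathbf a_z,\mathbf a_{z'}$. Its transform is $\mathcal K_n(z+\lambda,z'+\lambda)$. By (4), (5) and (9), the transform of $h_t(x)$ is $\kappa(z+\lambda)/(x+z+\lambda)$. So (18) reads $\hat K_n\to\hat K$.

Now $\mathbb E\|\mathbf b\|^2=O(1)$, and $\mathbf v$ is $\|\mathbf b\|$-Lipschitz in $t$. Hence the $K_n$ are tight for locally uniform convergence and satisfy $|K_n(t,t')|\le O_P(1)(1+t)(1+t')$. By uniqueness of Laplace transforms, $K_n\to K$ locally uniformly. Setting $t'=0$ gives $\boldsymbol\mu^{\sf T}\mathbf v(t)\to E$.

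Conditionally on the data, the terms linear in $\mathbf w_0$ vanish. The quadratic term concentrates around $\frac{\sigma^2}pe^{-2\lambda t}\operatorname{tr}\boldsymbol\Omega e^{-2t\mathbf M}$, which tends to $I$ by (17).

The convergence is uniform. Indeed, $\mathbf v$ and $e^{-t\mathbf M}\mathbf w_0$ are equicontinuous in probability on the compact set $[0,T]\times[0,\infty]$, because $\|\mathbf v\|\le\|\mathbf b\|/\lambda$ and $\mathbb E\|\mathbf M\mathbf w_0\|^2=O(1)$. The remaining factor $e^{-\lambda t}$ is deterministic and bounded.

*The mixture.* Here $\|\mathbf M\|$ is bounded with probability tending to one. The vector $\bar{\mathbf v}=\mathbf v/\int_0^te^{-\lambda s}ds$ satisfies

$$\|\bar{\mathbf v}-\mathbf b\|\le\min(t,1/\lambda)\|\mathbf M\mathbf b\|,\tag{19}$$

and it extends equicontinuously to the same compact set. Since $\mathbf b\sim\mathcal N(\boldsymbol\mu,\mathbf C/n)$,

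$$\boldsymbol\mu^{\sf T}\mathbf b\to\int\tau\,dB,\qquad\mathbf b^{\sf T}\boldsymbol\Omega\mathbf b\to\int\tau^2dB+c\int\tau^2dH.\tag{20}$$

Thus the inner products of $\bar{\mathbf v}$ and $e^{-t\mathbf M}\mathbf w_0$ with $\boldsymbol\mu$ converge uniformly, as does their Gram matrix with respect to $\mathbf C$. (Omit the second vector if $\sigma=0$.)

The limiting Gram matrix is diagonal and positive definite. For its first entry, this follows from (20) on the boundary. Elsewhere it holds because $h_t$ is strictly decreasing in $x$ and $\rho$ is not a point mass. As $\mathbf w$ is a deterministic combination of the two vectors, $\mathrm{Err}_n$ converges uniformly. ∎

### A.2. Proof of Proposition 1

Write $\kappa=\kappa(z+\lambda)$, $\tilde\kappa=\kappa(z'+\lambda)$ and $a(z)=\kappa-z-\lambda$. By (3) and (18),

$$\hat K(z,z')=\frac{\kappa-\tilde\kappa}{z-z'}\int\frac{\kappa\tilde\kappa\,B(d\tau)}{(\tau+\kappa)(\tau+\tilde\kappa)}.\tag{21}$$

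By (2), the first factor is the reciprocal of $1-c\int\frac{\tau^2dH}{(\tau+\kappa)(\tau+\tilde\kappa)}$. The implicit function theorem therefore makes $\hat K$ jointly analytic in $(c,\lambda,1/z,1/z')$ near $z=z'=\infty$. Inverting the power series by (5) shows that $K$ is analytic, and that the transform commutes with parameter derivatives.

If $\kappa$ is held fixed, (2) gives $\mathcal Dz=a(z)$. With $\kappa$ and $\tilde\kappa$ fixed, only the denominator $z-z'$ varies in (21). Hence, at fixed $z$ and $z'$,

$$\mathcal D\hat K=-\Big[a(z)\partial_z+a(z')\partial_{z'}+\frac{a(z)-a(z')}{z-z'}\Big]\hat K.$$

Here $a(z)=\int\frac{z\,dm_\lambda}{z+\xi}$, and the quotient equals $\int\frac{\xi\,dm_\lambda}{(z+\xi)(z'+\xi)}$. Invert by (5) and use $\|g\|^2=K(t,t)-2\theta K(t,0)+\theta^2$ to obtain (10). The identity $\partial_\lambda\hat K=(\partial_z+\partial_{z'})\hat K$ gives (11), after an integration by parts.

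Finally, $I=\sigma^2e^{-2\lambda t}\iota(2t)$ with $\iota(r)=\frac1c\int e^{-\xi r}dm$. The transform $\hat\iota(z)=\int\frac{\kappa(z)\tau\,dH}{\tau+\kappa(z)}$ depends on $c$ only through $\kappa$. The same argument gives analyticity and

$$\mathcal D\iota(r)=\int\!\!\int_0^re^{-\xi(r-s)}s\,\iota'(s)\,ds\,m(d\xi).\qquad∎\tag{22}$$

We record one more consequence of (3). The Laplace transform of $\partial_tE$ is $\int\frac{\tau\,dB}{\tau+\kappa(z+\lambda)}$, so $\partial_tE$ is CM. Hence **$E$ is nondecreasing and concave in $t$**. It is positive for $t>0$ unless $B=\delta_0$.

### A.3. Three scalar inequalities

Let $k_0(s)=s(3-2s+\log s)$ and $W(s)=e^{-qu}(2-e^{-q}+qs)$.

**Lemma 1.** *For $q>0$ and $\omega\ge0$:*

(a) $\ 0\le2J<q(A_1+A_2)^2$;

(b) $\ \displaystyle\int_0^1\big(W(s)-W(0)\big)\big(1-k_0(s)\big)ds\le\frac{(1-e^{-q})^2}{2q}$;

(c) $\ \displaystyle4\min(\omega,0.7)A_2-q(A_1+\omega A_2)^2\le\frac{2-q}{(2+q)^2}$, *and by continuity this also holds at $q=0$.*

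*Proof.* (a) We have

$$2J=4\int_0^1su\,(e^{-qu}-e^{-q})du=q\int_0^1e^{-qv}\big(2v^2-\tfrac43v^3\big)dv.$$

Write the square of $A_1+A_2=\int_0^1e^{-qu}(1-u^2)du$ as a double integral. Keep the region $v=u+u'\le1$ and use $(1-u^2)(1-u'^2)\ge1-u^2-u'^2$. This gives

$$(A_1+A_2)^2\ge\int_0^1e^{-qv}\big(v-\tfrac23v^3\big)dv.$$

The difference of the two polynomials is the derivative of $\frac16v^2(1-v)(3-v)$, which is positive on $(0,1)$ and vanishes at both ends. Integration by parts concludes.

(b) Since $\log s\le s-1$, we have $k_0\le1$. Moreover,

$$e^{2q}\big(W(s)-W(0)\big)\le e^q\big[(2+qs)e^{qs}-2\big]=e^q\sum_{i\ge1}(i+2)\frac{(qs)^i}{i!},$$

$$b_i:=(i+2)\int_0^1s^i(1-k_0)ds=\frac3{(i+1)(i+2)}-\frac4{(i+1)(i+2)(i+3)}.$$

Comparing the coefficients of $q^j/j!$ with those of $(e^q-1)^2/(2q)$, it suffices to show that $\sum_{i=1}^j\binom jib_i\le\frac{2^j-1}{j+1}$ for $j\ge1$. The sum is evaluated with $\binom ji\frac{i!}{(i+k)!}=\binom{j+k}{i+k}\frac{j!}{(j+k)!}$. The right side minus the left, multiplied by $(j+1)(j+2)(j+3)$, equals

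$$2^j(j^2-7j+2)+\tfrac56(j+1)(j+2)(j+3)-j-7.$$

This takes the values $4,9,10,4,12,151$ for $j=1,\dots,6$. It is positive for $j\ge7$, where $j^2-7j+2>0$.

(c) Since $q(A_1+A_2)\le1$, the left side increases on $[0,0.7]$ and decreases afterwards. So take $\omega=0.7$. Direct integration gives

$$q^3A_2=q-2+(2+q)e^{-q},\qquad(2+q)A_1=1+qA_2.$$

Hence $(2+q)(A_1+0.7A_2)=1+(1.4+1.7q)A_2$. Dropping the term in $A_2^2$, the left side times $(2+q)^2$ is at most

$$(11.2+8.4q-0.6q^2)A_2-q\le(12+6q+1.2q^2)A_2-q,$$

because the two polynomials differ by $0.2(2-3q)^2$. It remains to check $(12+6q+1.2q^2)A_2\le2$, which is equivalent to

$$60+60q+21q^2+3q^3\le(2q^3-9q^2+60)e^q.$$

The coefficient of $q^k/k!$ on the right is $k(k-1)(2k-13)+60$. It matches the left side for $k\le3$, vanishes for $k=4,5$, and is positive afterwards. ∎

### A.4. The key inequality

**Lemma 2.** *Let $t>0$, $\lambda\ge0$ and $\theta<1$, and assume that $g=h_t-\theta$ satisfies $\langle g,1\rangle\ge0$. Put $R^\theta=\|g\|^2+I$. There are $\alpha,\beta\ge0$ such that*

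$$\mathcal DR^\theta\le\alpha\,\partial_tR^\theta-\beta\,\partial_\lambda R^\theta.\tag{23}$$

*For $\theta\le0$, they are given by (13) and the inequality is strict.*

*Proof.* In Steps 1 and 2, we measure time in units of $t$, writing $h_s$ for $h_{ts}$. This multiplies all rates and masses in (9) by $t$ and preserves its form. A prime denotes $\partial_s$.

Let $\Lambda(s)=\langle g,h_1-h_s\rangle$. Integrating by parts in (10), we get $\mathcal D\|g\|^2=t\int D_{\xi t}\,m_\lambda(d\xi)$, where

$$D_q=2\int_0^1e^{-qu}(1+qs)\Lambda(s)\,ds-q\Big\|\int_0^1e^{-qu}h_s\,ds\Big\|^2.\tag{24}$$

We shall prove

$$\tfrac12D_q\le\alpha_q\langle g,h_1'\rangle+\beta_q\int_0^1\Lambda(s)ds,\tag{25}$$

with continuous coefficients satisfying

$$0\le\alpha_q\le A_1(q),\qquad\beta_q\ge0,\qquad\alpha_0=0,\qquad\beta_0=1.\tag{26}$$

The case $q=0$ is an identity, so let $q>0$.

**Step 1: $\theta\le0$.** Put $N=\|h_1\|^2$, $k(s)=\langle h_1,h_s\rangle/N$ and $d=k'(1)$. Since $k(s)/s$ is CM, (7) applies to $k$. Together with the concavity of $E$, it gives

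$$\Lambda(s)=N(1-k(s))-|\theta|\big(E(1)-E(s)\big)\le N(u^2+d\,su)-|\theta|E'(1)\,u.$$

Also, $\langle g,h_1'\rangle=Nd-|\theta|E'(1)$.

For the variance gain, project on $h_1$ and use (7) and Lemma 1(a):

$$q\Big\|\int_0^1e^{-qu}h_s\,ds\Big\|^2\ge qN(A_1+A_2-dA_2)^2>2JN\Big(1-\frac{2dA_2}{A_1+A_2}\Big).$$

Let $\psi(s)=e^{-qu}(1+qs)-e^{-q}\ge0$. Then $\int_0^1\psi u^2=J$ and $\int_0^1\psi u=A_1-\frac12e^{-q}$. Since $su=u-u^2$, the coefficient in (12) is

$$\alpha_q=\int_0^1\psi\,su\,ds+\frac{2A_2J}{A_1+A_2}.$$

As $A_2\le A_1$, it satisfies $0\le\alpha_q\le\int\psi u\le A_1$. Substituting in (24),

$$\tfrac12D_q<e^{-q}\int_0^1\Lambda+\alpha_qNd-|\theta|E'(1)\int_0^1\psi u.$$

Since $E'(1)\ge0$, this proves (25), strictly.

**Step 2: $0<\theta<1$.** By (9), $h_1(x)$ decreases continuously from $h_1(0)\ge1$ to $0$. Choose $x_0>0$ with $h_1(x_0)=\theta$, and let $P(s)=h_s(x_0)-\theta$. We first show that

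$$P(s)\ge-su\,P'(1).\tag{27}$$

Let $\bar x=x_0+\lambda$. By (6) and (9), $h_s(x_0)/s=\int e^{-sr}\varpi(dr)$. Here $\varpi$ is Lebesgue measure on $[\bar x,\infty)$, plus a positive mixture of uniform laws on intervals with one endpoint at $\bar x$. It has a nondecreasing density on $[0,\bar x)$ and dominates $dr$ on $[\bar x,\infty)$.

Therefore $\zeta(dr)=e^{-r}(\varpi(dr)-\theta\,dr)$ is nonpositive before some point and nonnegative from that point on. Its total mass is $P(1)=0$. Since $e^{ru}-1-ru$ increases with $r$,

$$\frac{P(s)}s+uP'(1)=\int(e^{ru}-1-ru)\,\zeta(dr)\ge0,$$

which is (27).

Next, the linear differential equation solved by (9) gives

$$h_s(x)-\theta=P(s)+(x_0-x)\big(e_{x+\lambda}*h_\cdot(x_0)\big)(s)=P(s)+g(x)Y_x(s),$$

where $Y_x$ is this convolution normalized by $Y_x(1)=1$. By (6), $Y_x(s)/s^2$ is CM, hence log-convex. It follows that

$$Y_x(s)\ge s\exp\big((2-Y_x'(1))u+\log s\big)\ge k_0(s)-su\,Y_x'(1).$$

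Multiply the decomposition by $g$, integrate against $\rho$, and use (27) with $\langle g,1\rangle\ge0$. We obtain $\langle g,h_s-\theta\rangle\ge\|g\|^2k_0(s)-su\langle g,h_1'\rangle$, that is,

$$\Lambda(s)\le\|g\|^2(1-k_0(s))+su\,\langle g,h_1'\rangle.\tag{28}$$

For the variance gain, let $\ell=1-e^{-q}$. Apply $q\|f\|^2\ge2\ell\langle g,f\rangle-\ell^2\|g\|^2/q$ to $f=\int e^{-qu}h_s\,ds$, and note that $\langle g,h_s\rangle\ge\|g\|^2-\Lambda(s)$. Then (24) gives

$$\tfrac12D_q\le\int_0^1W\Lambda-\frac{\ell^2}{2q}\|g\|^2.$$

Split $W=W(0)+(W-W(0))$. The second part is nonnegative, so we may use (28) on it. Lemma 1(b) then yields (25) with

$$\beta_q=W(0),\qquad\alpha_q=\int_0^1(W-W(0))\,su\,ds.$$

By parts, $\int_0^1W\,su\,ds=\int_0^1e^{-qu}(s^2-e^{-q}su)\,ds\le A_1$, so (26) holds.

**Step 3: initialization.** Return to the original time. Define $\alpha,\beta$ from $\alpha_q,\beta_q$ by the integrals in (13). By (11) and (25), $\|g\|^2$ satisfies (23). It remains to check that $I$ does too.

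The function $A_1$ is decreasing and at most $1/q$. So (4) and (26) give

$$\alpha\le t^2\int A_1(\xi t)\,dm,\qquad\lambda\alpha\le t\int\frac{\lambda\xi}{(\xi+\lambda)^2}dm\le t\beta,$$

the conclusion $\lambda\alpha\le t\beta$ being trivial for $\lambda=0$. Since $\iota'$ is nonpositive and nondecreasing, (22) gives

$$\mathcal D\iota(2t)\le\iota'(2t)\int\!\!\int_0^{2t}e^{-\xi v}(2t-v)\,dv\,dm\le2\iota'(2t)\,t^2\!\int A_1(\xi t)\,dm\le2\alpha\,\iota'(2t).$$

Hence

$$\mathcal DI-\alpha\,\partial_tI+\beta\,\partial_\lambda I=\sigma^2e^{-2\lambda t}\big[\mathcal D\iota-2\alpha\iota'+2(\lambda\alpha-t\beta)\iota\big](2t)\le0.\qquad∎$$

### A.5. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Let $\bar\tau=\int\tau\,dH$. The coefficients in (13) are continuous in $(c,t,\lambda)$, with $0\le\alpha\le\frac12c\bar\tau t^2$ and $0\le\beta\le c\bar\tau$. A solution therefore exists up to ratio $c'$, and

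$$\frac1t\le\frac1{t'}\le\frac1t+\frac{(c-c')\bar\tau}2,\qquad\lambda\le\lambda'\le\lambda+(c-c')\bar\tau.$$

Along it, $dR/d\log n=\mathcal DR-\alpha\partial_tR+\beta\partial_\lambda R$. This is negative by Lemma 2 with $\theta=0$. ∎

*Proof of Theorem 3.* It suffices to treat $T<\infty$. If $B=\delta_0$, the error is always $1/2$. Otherwise $E>0$ and $V>0$, and the error is a decreasing function of $\Gamma=E^2/(V+E^2)$. Let $\Gamma^*(c)$ be the supremum of $\Gamma$ over $(t,\lambda)$.

With $a=1/(1-\theta)$, we have

$$a^2R^\theta=1-2aE+a^2(V+E^2).$$

The minimum over $a$ is $1-\Gamma$, attained at $\theta=1-E-V/E<1$. There $\langle g,1\rangle=V/E>0$, and the first derivatives of $1-\Gamma$ in $(c,t,\lambda)$ equal those of $a^2R^\theta$ at fixed $\theta$. Lemma 2 thus gives

$$\mathcal D\Gamma\ge\alpha\,\partial_t\Gamma-\beta\,\partial_\lambda\Gamma.$$

At a maximizer in $(0,T]\times[0,\infty)$, we have $\partial_t\Gamma\ge0$ and $\partial_\lambda\Gamma\le0$. Hence $\mathcal D\Gamma\ge0$ there.

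The supremum need not be attained. Let

$$\Gamma_0(c)=\frac{(\int\tau\,dB)^2}{\int\tau^2dB+c\int\tau^2dH}.$$

Initialization only increases $V$. So, by (19) and (20), $\Gamma\le\Gamma_0+o(1)$ as $\min(t,1/\lambda)\to0$, locally uniformly in $c$. At fixed $t$, $\Gamma\to\Gamma_0$ as $\lambda\to\infty$, because $I$ is then exponentially small. Consequently $\Gamma^*\ge\Gamma_0$, the supremum is attained whenever this inequality is strict, and $\Gamma^*$ is continuous.

Since $\Gamma_0$ increases with $n$, the right lower Dini derivative of $\Gamma^*$ in $\log n$ is nonnegative in both cases. A continuous function with this property is nondecreasing. ∎

### A.6. Proof of Theorem 4

Let $f_\tau$ have transform $\kappa/(\tau+\kappa)$. By (3), $-f_\tau'$ is CM. Also $f_\tau(\infty)=\hat f_\tau(0+)\ge0$, so $f_\tau$ is CM. Put $Z_{\tau,\xi}=e_\xi*f_\tau$, so that $Z_{\tau,\xi}(s)/s$ is CM.

The first factor in (21) is $1+\int\frac{\xi\,dm}{(z+\xi)(z'+\xi)}$. Thus $K=K_b+K_v$, with

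$$K_b(s,s')=\int f_\tau(s)f_\tau(s')\,dB,\qquad K_v(s,s')=\iint Z_{\tau,\xi}(s)Z_{\tau,\xi}(s')\,\xi\,dm\,dB.\tag{29}$$

*Item 1.* Measure time in units of the minimizer $t$. Let $N=K_v(1,1)$ and $d=N^{-1}\partial_sK_v(1,s)|_{s=1}$, and put $\omega=1-d\ge0$. We bound $\Lambda(s)=K(1,1)-K(1,s)$ in two ways.

First, $\partial_tR\le0$ at the minimizer, so the convex function $K_b(1,\cdot)$ has slope at most $-Nd$ at $1$. With (7),

$$\Lambda(s)\le-Nd\,u+N(u^2+d\,su)=N\omega u^2.$$

Second, let $r=(1+s)/2$ and $k_1(s)=4s/(1+s)^2$. By (8), $K_v(1,s)\ge k_1K_v(r,r)$. By log-convexity and monotonicity of $f_\tau$, $K_b(1,s)$ is at least both $K_b(r,r)$ and $K_b(1,1)$. Since $K(r,r)\ge K(1,1)$ by optimality,

$$\Lambda(s)\le N(1-k_1(s)).$$

The first bound makes the first term of (24) at most $4\omega A_2N$. The second, after integration by parts, makes it at most

$$8N\int_0^1e^{-qu}\frac{su}{(1+s)^3}ds\le12(3-4\log2)A_2N\le2.8\,A_2N.$$

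Here we used Chebyshev's integral inequality for the density $6su$, since $e^{-qu}$ and $(1+s)^{-3}$ are oppositely ordered.

Now consider the variance gain in (10). By (29), $K_b$ contributes exactly $N$ to it. By Cauchy–Schwarz and (7), $K_v$ contributes at least $Nt\int q(A_1+\omega A_2)^2m(d\xi)$, where $q=\xi t$. With $z=2/t$, Lemma 1(c) gives

$$\mathcal DR\le N\Big(\int\frac{z-\xi}{(z+\xi)^2}dm-1\Big)=\frac Nz\big(\kappa(z)-2z\kappa'(z)\big).$$

Differentiating (2) shows that the last expression is nonpositive exactly when (14) holds.

Since $\kappa(2/t)\ge2/T$, (15) implies (14) for all $0<t\le T$. At $t=0$, the loss equals $1$ for every $c$. The Dini derivative argument above then applies to the continuous function $R_c^{\rm es}$.

*Item 2.* Keep $K$ for the kernel without weight decay, and let $R_0=B(\{0\})$. As $f_0=1$, (29) writes $K-R_0$ as a positive mixture of products $F(s)F(s')$, with $F(s)/s$ CM. By (8), for $s,s'\le T$,

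$$K(s,s')-R_0\ge\frac{4ss'}{(s+s')^2}\big(R_c^{\rm es}-R_0\big).$$

Let $S,S'$ be independent exponential variables of rate $\lambda>0$. By (1), the weight vector with decay $\lambda$ at time $t$ is the average of the undecayed one at time $S\wedge t$. Hence

$$R_c(t,\lambda)=\mathbb E\,K(S\wedge t,S'\wedge t).$$

Truncation at $t$ moves the ratio of $S$ and $S'$ towards one, and $U=S/(S+S')$ is uniform. Therefore

$$R_c(t,\lambda)-R_0\ge\mathbb E[4U(1-U)]\big(R_c^{\rm es}-R_0\big)=\tfrac23\big(R_c^{\rm es}-R_0\big).$$

Apply this at $c'$, and use Theorem 2 to get $\inf_{t\le T,\lambda}R_{c'}\le R_c^{\rm es}$. ∎

### A.7. Proof of Proposition 2

Let $\phi_r(t,\tau)=\frac{r\tau}{1+r\tau}\big(1-e^{-t(\tau+1/r)}\big)$. Take $r=1+\epsilon$ and define $t_1$ by $e^{-t_1/r}=2\epsilon$. For small $\epsilon>0$,

$$\lim_{\tau\to0}\frac{\phi_r(t_1,\tau)}{\phi_1(\infty,\tau)}=r(1-2\epsilon)<1,\qquad\frac{\phi_r(t_1,\frac12)^2}{\phi_1(\infty,\frac12)^2}=1+\tfrac43\epsilon+O(\epsilon^{3/2})>r.$$

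We may thus fix a small $\tau>0$ and a large finite $t$ such that

$$\phi_r(t_1,\tau)<\phi_1(t,\tau),\qquad r^{-1}\phi_r(t_1,\tfrac12)^2>\phi_1(t,\tfrac12)^2.\tag{30}$$

Define $c$ and $H$ by $cH=\eta^{-2}\delta_{\eta^2}+\eta\,\delta_{1/2}$, and let $c'=c/r$. As $\eta\to0$, the solution of (2) at ratio $c'$ tends to $z+1/r$, uniformly near infinity. Expanding (21) gives the following at ratio $c'$ and any fixed time $s$.

- For $B=\delta_\tau$: $E\to\phi_r(s,\tau)$ and $R\to(1-\phi_r(s,\tau))^2$.
- For $B=\delta_0$: $(R-1)/\eta\to r^{-1}\phi_r(s,\frac12)^2$.

The same limits hold at ratio $c$, with $r$ replaced by $1$. Both targets are realizable: add one Gaussian coordinate of variance $\tau$, and let the label be either that coordinate, normalized, or independent noise.

Fix $\eta$ small. If $t'\le t_1$, the first target has $R_{c'}(t',0)\ge(1-E_{c'}(t_1))^2>R_c(t,0)$, by (30). If $t'\ge t_1$, the second target, whose loss increases with time by (29), has $R_{c'}(t',0)\ge R_{c'}(t_1,0)>R_c(t,0)$. ∎
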